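# How Many Weak Classifiers It Takes to Boost a Loss to Its Global Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Mansour showed that boosting can decrease almost any loss, provided that weak learning is complemented by a weight regularity assumption. That assumption breaks near local minima. We remove it and determine the number of calls that weak learning alone requires. With advantage $\gamma$, a linear model approaches the value of an arbitrary loss at any point of upper semicontinuity after about $J/C(\gamma)$ calls. Here $J$ is an explicit integral of the modulus of the loss at that point, and $C(\gamma)\sim\gamma^2$ is explicit too. For losses with a single well, we prove a lower bound with the same leading constant against all boosters that output linear models.

In particular, on large samples, a minimum of order $p$ is reached within $\epsilon$ in $(1+o(1))\ln^2(1/\epsilon)/(2pC(\gamma))$ calls and no fewer, however many local minima the loss has.

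## 1 Introduction

A booster learns about its data through a weak learner, and nothing in this interaction requires the loss to be convex or differentiable. Nock and Mansour [11] turned this remark into an algorithm, SecBoost, whose weights are slopes of secants of the loss $F$. By their main theorem and its corollary, the training loss falls from its initial value $F_0$ to a level $F(z^*)$ after

$$\frac{4\chi\,(F_0-F(z^*))}{\gamma^2\rho}\tag{1}$$

iterations. The factor $\chi>1$ collects step size parameters, and $\gamma$ is the weak learner's advantage. The parameter $\rho$ comes from their *weight regularity assumption* (WRA): at every iteration, the squared mean weight must exceed $\rho$ times a secant curvature of the loss.

The WRA is a condition on the run of the algorithm. As they explain, it is expected to fail near a local minimum. It also limits the rate. Their proof lowers the loss by at least $\gamma^2\rho/(4\chi)$ per iteration. If it still applies to an iteration that starts within $\epsilon$ of $\inf F$, then (1) is at least $(F_0-F(z^*))/\epsilon$.

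**In this paper**, we keep their weak learning assumption and their linear models, and we discard the WRA.

- Theorem 5.1 gives a global guarantee for arbitrary losses. Its number of calls is known before boosting starts and has order $\gamma^{-2}$ in $\gamma$. It is bounded independently of the sample size when the loss grows at most exponentially.
- Theorem 5.5 gives a lower bound with the same leading constant. It holds even for boosters that refit all their coefficients at the end.

For example, the "spring loss" of [11] has infinitely many local minima. We reach its global infimum within $\epsilon$ in $O(\gamma^{-2}\ln^2(1/\epsilon))$ calls. The longer proofs are in the Appendix.

## 2 Related work

The closest work is [11], whose setting we adopt. Other global rates for boosting mostly concern convex losses [6, 14, 15]. The linear rates of [6, 15] measure the weak learner by a Euclidean cosine. On $m$ examples, the assumption used here and in [11] only ensures a cosine of $\gamma/\sqrt m$.

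It is known that a weak learner accepting relabeled examples can fit real targets. Duffy and Helmbold [4] use two-sided exponential potentials in stages to bring all residuals below $r$ in $O(\gamma^{-2}\ln m\ln(1/r))$ rounds. Mirrokni et al. [10] prove an analogous approximate Carathéodory bound for interior points. Fitting the target $z^*y_i$ by these methods already avoids the WRA, at a price that grows with $m$. We remove this dependence, adapt to the whole shape of the loss, and obtain the optimal constant. We also show that their product of logarithms is necessary for uniform approximation.

Our potential belongs to the family of drifting games [5, 13] and their relaxations [9]. Geometrically decreasing steps are standard for sharp stochastic problems. There, Davis et al. [3] obtain upper bounds of the same shape as Corollary 5.6(b).

Freund [5] proved the $\Omega(\gamma^{-2}\ln(1/\epsilon))$ lower bound for classification. We borrow his randomly erring weak learner, the backward recursion of [13], and the union bound strategy of [7, 10]. The new ingredient is identity (2) below, which accounts for the calls spent at each scale. Freund's bound can be circumvented with additional structure and nonlinear aggregation [1, 12]. Neither is available in our setting.

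## 3 Definitions and notations

We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. The sample is $S=\{(\mathbf x_i,y_i):i\in[m]\}$, with $y_i\in\{-1,1\}$. A loss is any function $F:\mathbb R\to\mathbb R$, and
$$F(S,H)=\frac1m\sum_iF(y_iH(\mathbf x_i)).$$
As in [11], a call to the weak learner with $\mathbf w\in\mathbb R^m$ presents example $i$ with weight $|w_i|$ and label $y_i\operatorname{sign}(w_i)$.

**Assumption 3.1 ($\gamma$-weak learning).** Each call returns a classifier $h$ such that the numbers $u_i=y_ih(\mathbf x_i)$ lie in $[-1,1]$ and satisfy $\sum_iw_iu_i\ge\gamma\sum_i|w_i|$.

This is the assumption of [11], after dividing $h$ by $\pm\max_i|h(\mathbf x_i)|$. If $\mathbf w=\mathbf 0$, one may take $h=0$.

A *booster* makes $T$ adaptive, possibly randomized calls and outputs $H=\alpha_0+\sum_{t\le T}\alpha_th_t$. It may choose the real coefficients after its last call.

We fix $\bar\gamma<1$, assume $0<\gamma\le\bar\gamma$, and put $\kappa=1-\bar\gamma^2$. We also fix a slack $\delta\in(0,1/5]$. The constants $K,K_0,K_1,\dots$ depend only on $\delta$ and $\bar\gamma$.

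## 4 Supply of coefficients and moduli of losses

Let $a=\operatorname{artanh}\gamma$, and define
$$g(\theta)=-\ln(\cosh\theta-\gamma\sinh\theta),\qquad C(\gamma)=\int_0^{2a}g(\theta)\,\frac{d\theta}\theta .$$

**Lemma 4.1.** The function $g$ is concave and vanishes at $0$ and $2a$. Its maximum is $g(a)=-\frac12\ln(1-\gamma^2)$. Moreover,
$$g(\theta)\le\gamma\min\{\theta,2a-\theta\},\qquad g(\theta)\ge\frac{\gamma\theta}2\ \text{ on }[0,a],\qquad \gamma^2\le C(\gamma)\le\frac{\gamma^2}{1-\gamma^2}.$$

(Proof in Appendix I.)

**Definition 4.2.** The *supply* of coefficients $\beta_1,\dots,\beta_T\ge0$ is the function $I(\lambda)=\sum_tg(\lambda\beta_t)_+$, for $\lambda>0$.

The supply measures how well the coefficients control deviations of size about $1/\lambda$. Substituting $\theta=\lambda\beta_t$ in each term gives

$$\int_0^\infty I(\lambda)\,\frac{d\lambda}\lambda=C(\gamma)\cdot\#\{t:\beta_t\ne0\}.\tag{2}$$

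Thus a booster decides how its supply is spread over the scales, but the total is fixed by the number of calls. The next definition describes what a loss demands.

**Definition 4.3.** Let $z^*\neq0$. A nondecreasing function $\omega:[0,\infty)\to[0,\infty]$ is an *upper modulus* of $F$ at $z^*$ if
$$F(z)-F(z^*)\le\omega(|z/z^*-1|)\quad\text{for all }z.$$
It is a *lower modulus* if the reverse inequality holds for all $z$. Given $\omega$ and $\epsilon>0$, let
$$r_\epsilon=\inf\{r:\omega(r)>\epsilon\},\qquad s=\max\{1,\ln(1/r_\epsilon)\},\qquad \ell(r)=\big(\ln\min\{m,\omega(r)/\epsilon\}\big)_+,$$
$$J=s\ln s+\int_0^1\ell(r)\,\frac{dr}r,\qquad \bar\ell=1+\sup_{r\ge1}\frac{\ell(r)}r .$$

Every loss has the upper modulus $\omega(r)=\sup_{|z/z^*-1|\le r}F(z)-F(z^*)$. For this modulus, $J$ is finite for all $\epsilon$ exactly when $F$ is upper semicontinuous at $z^*$. We always have

$$J\le s\ln s+s\bar\ell\qquad\text{and}\qquad\bar\ell\le1+\ln m.\tag{3}$$

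If $\omega(r)\le Ae^{Ar}$, then also $\bar\ell\le1+A+(\ln(A/\epsilon))_+$ for every $m$. We exclude $z^*=0$ because $H=0$ already attains $F(0)$.

## 5 Boosting using only weak learning

### 5.1 Algorithm: FunnelBoost

The algorithm drives the residuals $d_{ti}=1-y_iH_t(\mathbf x_i)$ towards zero. Its output is then multiplied by $z^*$. Let $\tau(\theta)=e^{g(\theta)}\sinh\theta$.

> **Input:** $S$, $\gamma$, and a schedule $0<\lambda_0\le\lambda_1\le\dots\le\lambda_T$.
>
> **Step 1:** let $H_0\leftarrow0$ and $b_0\leftarrow-\lambda_0$.
>
> **Step 2:** for $t=1,\dots,T$:
>
> - **Step 2.1:** let $\alpha_t\leftarrow2a/\lambda_t$ and $b_t\leftarrow0$.
> - **Step 2.2:** for each $i$ and each sign $\pm$, find $k\in\{0,\dots,t\}$ minimizing $b_k\pm\lambda_kd_{(t-1)i}$. Let $p_i^\pm$ be the exponential of this minimum, and let $\theta_i^\pm\leftarrow\alpha_t\lambda_k$.
> - **Step 2.3:** let $w_{ti}\leftarrow p_i^+\tau(\theta_i^+)-p_i^-\tau(\theta_i^-)$. Call the weak learner with $\mathbf w_t$ to get $h_t$.
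> - **Step 2.4:** let $H_t\leftarrow H_{t-1}+\alpha_th_t$, and $b_k\leftarrow b_k+g(\alpha_t\lambda_k)$ for $0\le k\le t$.
>
> **Return** $H_T$.

**Step 2.1** adds one exponential to a family whose lower envelope serves as the potential.

**Step 2.2** lets each example choose its own exponential. An example that has fallen behind uses a flatter one, which limits its weight.

**Step 2.3** takes as weight the negated secant slope of a convex majorant of the next potential.

Besides the call, round $t$ takes $O(mt)$ operations.

### 5.2 Convergence of FunnelBoost

**Theorem 5.1.** Suppose Assumption 3.1 holds. Let $F$ be any loss, let $\omega$ be an upper modulus of $F$ at $z^*\ne0$, and let $\epsilon>0$ be such that $J<\infty$. There is a schedule of length
$$T\le\frac{(1+\delta)J+K\bar\ell}{C(\gamma)}$$
for which FunnelBoost achieves $F(S,z^*H_T)\le F(z^*)+2\epsilon$.

(Proof in Appendix III.) In particular, a target level $F_*$ is reached as soon as $F(z^*)<F_*$ at some point of upper semicontinuity. We give two examples.

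- For the 0/1 loss, take $z^*=1$ and $\omega(r)=1_{r\ge1}$. Then $J=0$, and we recover the classical $O(\gamma^{-2}\ln(1/\epsilon))$ bound.
- The spring loss is $\ln(1+e^{-z})+1-\sqrt{1-4(z-[z])^2}$, where $[z]$ is the nearest integer. Take $z^*=\lceil\ln(1/\epsilon)\rceil$ and $\omega(r)=z^*r+4(z^*r)^2$. Both $s$ and $\bar\ell$ are $O(\ln(1/\epsilon))$. By (3), the loss is at most $3\epsilon$ after $O(\gamma^{-2}\ln^2(1/\epsilon))$ calls.

The case $J=\infty$ is covered by elementary linear algebra.

**Lemma 5.2.** Under Assumption 3.1, $m$ calls suffice to obtain $F(S,H)=F(z^*)$, for every $F$ and $z^*$.

*Proof.* Choose $\mathbf w_t\neq\mathbf 0$ orthogonal to the previous vectors $\mathbf u_1,\dots,\mathbf u_{t-1}$. Since $\langle\mathbf w_t,\mathbf u_t\rangle>0$, the vector $\mathbf u_t$ lies outside their span. After $m$ calls the span is $\mathbb R^m$, so it contains $(z^*,\dots,z^*)$. ∎

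### 5.3 Finding the schedule

The schedule comes from the following lemma, which imposes a prescribed tail on the residuals.

**Lemma 5.3.** Suppose Assumption 3.1 holds. Let $L:[0,\infty)\to[0,\infty)$ be nondecreasing and vanish near $0$. Let $\lambda_0\ge1$ satisfy $L(r)\le\lambda_0r$ for all $r\ge1$, and put
$$V=\int_0^1L(r)\frac{dr}r+12\lambda_0.$$
There is an explicit schedule with $T\le V/C(\gamma)$ for which
$$\frac1m\sum_ie^{L(|d_{Ti}|)}\le5\kappa^{-3/2}V.$$

(Proof in Appendix II.) Theorem 5.1 needs an upper modulus to choose $L$. At the price of a logarithmic factor, no knowledge of the loss is needed.

**Corollary 5.4.** For every $B\ge3$, there is a schedule of length at most $KB\ln B/\gamma^2$ with the following property. Under Assumption 3.1, its output satisfies $F(S,z^*H_T)\le F(z^*)+2\epsilon$ simultaneously for all $F,z^*,\omega,\epsilon$ as in Theorem 5.1 with $J+\bar\ell\le B$.

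(Proof in Appendix III.) The loss then enters only through the final scalar. The best scalar in any finite set of candidates can be selected using loss values alone.

### 5.4 Optimality

**Theorem 5.5.** Let $S$ have $m$ distinct observations, half of them with each label. There is a randomized weak learner with values in $\{-1,1\}$ that satisfies Assumption 3.1 on every call and has the following property.

Let $\omega$ be a lower modulus of $F$ at $z^*\ne0$, and let $\epsilon>0$ be such that $J<\infty$. Suppose that a booster makes $T$ calls, with $1\le T\le m^\delta/K$, and achieves
$$F(S,H)\le F(z^*)+\kappa\epsilon/256$$
with probability at least $1/2$. Then
$$T\ge\frac{(1-5\delta)J-K\bar\ell}{C(\gamma)}.$$

(Proof in Appendix IV.) Some restriction of $T$ in terms of $m$ is necessary, by Lemma 5.2.

The term $\bar\ell$ is of lower order as $\epsilon\to0$ whenever $\omega$ is positive on $(0,\infty)$, tends to $0$ at $0$, and grows at most exponentially. Indeed, $s\to\infty$, and $\ell(r)\ge\bar\ell-O(1)$ for each fixed $r>0$, so $\bar\ell=o(J)$. For every such modulus, the two theorems therefore agree to first order, up to a constant rescaling of $\epsilon$. In the following cases that rescaling has no effect.

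Let $T^*$ be the least number of calls that guarantees $F(S,H)\le\inf F+\epsilon$ for all samples of even size $m$ and all $\gamma$-weak learners.

**Corollary 5.6.**

(a) Suppose that, for fixed $z^*\ne0$ and $p,c_1,c_2>0$,
$$c_1\min\{1,|z-z^*|^p\}\le F(z)-F(z^*)\le c_2|z-z^*|^pe^{c_2|z|}\quad\text{for all }z.$$
Let $\epsilon\to0$ with $\gamma^{-1}\ln(1/\epsilon)=m^{o(1)}$, and put $\mu=\min\{1,\ln m/\ln(1/\epsilon)\}$. Then
$$T^*=(1+o(1))\,\frac{\mu(2-\mu)}{2p\,C(\gamma)}\,\ln^2\frac1\epsilon .$$

(b) Let $F(z)=1_{|z-1|>r}$ and $\epsilon\le\kappa/512$. Let $r\to0$ with $\gamma^{-1}\ln(1/r)=m^{o(1)}$. Then
$$T^*=(1+o(1))\,\frac{\ln(1/r)}{C(\gamma)}\Big(\ln\ln\frac1r+\ln\min\Big\{m,\frac1\epsilon\Big\}\Big).$$

(Proof in Appendix V.) For the square loss and fixed $\gamma$, part (a) shows that the best guarantee valid for all sample sizes is $\exp(-(2+o(1))\sqrt{C(\gamma)T})$. Even for this loss, weak learning gives no linear rate that is uniform in $m$.

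## 6 Discussion

Unlike SecBoost, FunnelBoost takes $\gamma$ as an input. If $\gamma$ is unknown, one can try $1/2,1/4,\dots$ and restart whenever a call has a smaller advantage than the current guess. By Lemma 4.1, the costs are bounded by a geometric series, so only a constant factor is lost.

Our optimality statements have three limits.

- They concern linear models, the architecture of [11]. With a nonlinear output, one could classify the sample and return $z^*\operatorname{sign}(H)$.
- They concern the worst weak learner. A particular run of another algorithm may be faster.
- They need comparable upper and lower moduli. For several global minimizers, a very asymmetric well, or an infimum that is not attained, Theorem 5.1 still applies, but we do not claim that it is tight.

## 7 Conclusion

Weak learning with signed weights suffices to boost any loss globally, with no regularity condition on the weights. For a loss with a single well, the number of calls is determined by the modulus of that well, down to the leading constant. Finding the exact rate for losses with several wells remains open.

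# Appendix: supplementary material on proofs

We abbreviate $C=C(\gamma)$ and $c_0=\kappa/16$.

## I. Helper results

**Proof of Lemma 4.1.** We have $g(\theta)=\ln\cosh a-\ln\cosh(\theta-a)$. Hence $g'(\theta)=\tanh(a-\theta)$ and $g''(\theta)=-\operatorname{sech}^2(\theta-a)$. This gives the concavity, the zeros and the maximum.

The tangents at $0$ and $2a$ give the upper bound on $g$. Since $\tanh$ is concave on $[0,a]$, we have $g(a)=\int_0^a\tanh\ge\gamma a/2$. The chord of $g$ over $[0,a]$ then gives the lower bound.

Finally, $g(\theta)\ge\gamma\theta-\theta^2/2$ everywhere, and $g(\theta)\le\gamma\theta-(1-\gamma^2)\theta^2/2$ on $[0,2a]$. Integrating the positive parts against $d\theta/\theta$ gives the bounds on $C$. ∎

In what follows, $\xi_1,\xi_2,\dots$ are independent $\pm1$ variables with mean $-\gamma$. Given $\beta_k\ge0$ and $r>0$, set
$$W_n=\sum_{k\le n}\beta_k\xi_k,\qquad\Sigma_n=\sum_{k\le n}\beta_k,\qquad G_n(\lambda)=\lambda r+\sum_{k\le n}g(\lambda\beta_k).$$
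Then $\mathbb EW_n=-\gamma\Sigma_n$ and $\mathbb Ee^{\lambda(W_n-r)}=e^{-G_n(\lambda)}$. The first two lemmas use classical tools: the fourth moment method [2] and Cramér's change of measure.

**Lemma A.** Each of the events $W_n\ge-\gamma\Sigma_n$ and $W_n\le-\gamma\Sigma_n$ has probability at least $c_0$.

*Proof.* Let $Y=\pm(W_n+\gamma\Sigma_n)$. We may assume $Y\not\equiv0$. The variables $\xi_k+\gamma$ are centered, bounded by $2$, and have variance at least $\kappa$. Expanding the fourth power gives $\mathbb EY^4\le(4/\kappa)(\mathbb EY^2)^2$. By Hölder's inequality,
$$(\mathbb E|Y|)^2\ge(\mathbb EY^2)^3/\mathbb EY^4\ge\kappa\,\mathbb EY^2/4.$$
On the other hand, $(\mathbb E|Y|)^2=4(\mathbb EY_+)^2\le4\,\mathbb EY^2\,\mathbb P(Y>0)$. ∎

**Lemma B.** If $\mathbb P(W_n\ge r)\le q$ with $q\in(0,1]$, then some $\lambda>0$ satisfies
$$G_n(\lambda)\ge(1-\delta)\ln\frac1q-\frac8{\kappa\delta}-2.$$

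*Proof.* We drop the index $n$. If $\Sigma\le r$, then $e^{-G(\lambda)}\to\mathbb P(W=r)\le q$ as $\lambda\to\infty$, and we are done.

Otherwise $G'(0)>0$ and $G(\lambda)\to-\infty$. So $G$ attains its maximum $G_*$ at some $\mu_*>0$, and $G(\mu)=G_*-1$ for some $\mu>\mu_*$. Put $v=2/\kappa$ and
$$\mathcal D(\lambda)=G(\lambda)-\lambda G'(\lambda)=\sum_k\int_0^{\lambda\beta_k}\theta\,|g''(\theta)|\,d\theta.$$
For $0\le\theta\le\theta'$, unimodality of $|g''|$ gives
$$|g''(\theta)|\ge\min\{1-\gamma^2,|g''(\theta')|\}\ge\kappa|g''(\theta')|.$$
Therefore $\lambda\mathcal D'(\lambda)=\lambda^2|G''(\lambda)|\le v\mathcal D(\lambda)$.

Write $D=\mathcal D(\mu)$. Since $\mathcal D$ increases and $\mathcal D(\mu_*)=G_*$,
$$1=\int_{\mu_*}^\mu(\mathcal D-G)\frac{d\lambda}\lambda\ge\int_{\mu_*}^\mu(\mathcal D-G_*)\frac{\mathcal D'}{vD}\,d\lambda=\frac{(D-G_*)^2}{2vD}.$$
Thus $G_*\ge D-\sqrt{2vD}$.

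Let $\mathbb P'$ have density $e^Z$ with respect to $\mathbb P$, where $Z=\mu(W-r)+G(\mu)$. Under $\mathbb P'$, the variable $Z$ has mean $D$ and variance $\mu^2|G''(\mu)|\le vD$. Chebyshev's inequality gives $\mathbb P'(Z>D+2\sqrt{vD})\le1/4$. Also,
$$\mathbb P'(W<r)\le\mathbb E'e^{(\mu_*-\mu)(W-r)}=e^{G(\mu)-G_*}=1/e.$$
Since $3/4-1/e>1/e$, we get $q\ge\mathbb E'[e^{-Z}1_{W\ge r}]\ge\exp(-D-2\sqrt{vD}-1)$. Hence
$$(1-\delta)\ln(1/q)-G_*\le-\delta D+4\sqrt{vD}+1\le4v/\delta+1.\qquad∎$$

The next lemma turns a tail bound into a lower bound on the number of steps. The steps may come in any order.

**Lemma C.** Suppose $R=\gamma\Sigma_N\ge e^5r$, and let $q=\mathbb P(\max_{n\le N}W_n\ge r)$. Then $q>0$ and
$$CN\ge\Big((1-\delta)\ln\frac1q-K_1\Big)\Big(\ln\frac Rr-5\Big),\qquad K_1=\frac8{\kappa\delta}+2+\ln\frac1\kappa .$$

*Proof.* We have $q>0$ because $\Sigma_N\ge r$. Let $\Gamma=(1-\delta)\ln(1/q)-K_1$. We may assume $\Gamma>0$.

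Since $g(a)\le\ln(1/\kappa)$, Lemma B gives points $\mu_n>0$ with $G_n(\mu_n)\ge\Gamma+g(a)$ for $1\le n\le N$. The same holds for $n=0$ with $\mu_0=(\Gamma+g(a))/r$. Let $I$ be the supply of $\beta_1,\dots,\beta_N$. We prove

$$I(\lambda)\ge\Gamma-\lambda r\tag{4}$$

on two ranges of $\lambda$.

*The range $\mu_N\le\lambda\le\Gamma/r$.* Since $G_{n-1}\ge G_n-g(a)$, the concave function $G_{n-1}$ is at least $\Gamma$ at both $\mu_{n-1}$ and $\mu_n$. It is therefore at least $\Gamma$ between them. As $n$ ranges over $[N]$, these intervals cover $[\mu_N,\Gamma/r]$. Now $G_{n-1}(\lambda)\le\lambda r+I(\lambda)$ gives (4).

*The range $8\Gamma/R\le\lambda\le\mu_N/3$.* For all $\theta\ge0$, Lemma 4.1 gives
$$8g(\theta)_+-g(3\theta)\ge\gamma\theta.$$
For $\theta\le a$, this follows from $g(\theta)\ge\gamma\theta/2$ and $g(3\theta)\le3\gamma\theta$. For $\theta\ge a$, it follows from $g(3\theta)\le\gamma(2a-3\theta)\le-\gamma\theta$.

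Concavity and $3\lambda\le\mu_N$ give $G_N(3\lambda)\ge0$. Summing the last display over $\theta=\lambda\beta_k$ thus yields $8I(\lambda)\ge\lambda R-3\lambda r$, which implies (4).

So (4) holds on $[8\Gamma/R,\Gamma/r]\setminus(\mu_N/3,\mu_N)$. Integrating against $d\lambda/\lambda$ and using (2),
$$CN\ge\Gamma\Big(\ln\frac R{8r}-\ln3\Big)-\Gamma\ge\Gamma\Big(\ln\frac Rr-5\Big).\qquad∎$$

## II. Proof of Lemma 5.3

**The potential.** For any schedule, let $\phi_t(x)=\min_{0\le k\le t}e^{b_k+\lambda_kx}$, with the $b_k$ taken at the end of round $t$. Put
$$\Phi_t=\frac1m\sum_i\big(\phi_t(d_{ti})+\phi_t(-d_{ti})\big).$$
Then $\Phi_0\le2$. By convexity, for $u\in[-1,1]$,
$$e^{g(\theta)-\theta u}\le e^{g(\theta)}(\cosh\theta-u\sinh\theta)=1+(\gamma-u)\tau(\theta).$$

Fix $t$ and $i$. Write $d=d_{(t-1)i}$, $u=y_ih_t(\mathbf x_i)$, $w=w_{ti}$, $p^\pm=p_i^\pm$ and $\tau^\pm=\tau(\theta_i^\pm)$. Then $d_{ti}=d-\alpha_tu$. Bounding each minimum by the term chosen in Step 2.2,
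$$\begin{aligned}\phi_t(d_{ti})+\phi_t(-d_{ti})&\le p^+\big(1+(\gamma-u)\tau^+\big)+p^-\big(1+(\gamma+u)\tau^-\big)\\&=p^++p^-+(\gamma|w|-wu)+2\gamma\min\{p^+\tau^+,p^-\tau^-\}.\end{aligned}$$
We bound the terms as follows.

- We have $p^\pm\le\phi_{t-1}(\pm d)$.
- The sum over $i$ of $\gamma|w|-wu$ is nonpositive, by Assumption 3.1.
- The choice $k=t$ shows that $p^\pm\le e^{\pm\lambda_td}$, so $\min\{p^+,p^-\}\le1$.
- The function $\tau(\theta)=1/(\coth\theta-\gamma)$ increases and $\theta_i^\pm\le2a$. So $\tau^\pm\le\sinh2a=2\gamma/(1-\gamma^2)$.

Hence $\Phi_t\le\Phi_{t-1}+4\gamma^2/\kappa$, and

$$\frac1m\sum_i\phi_T(|d_{Ti}|)\le2+\frac{4\gamma^2T}\kappa.\tag{5}$$

Let $I$ be the supply of $\alpha_1,\dots,\alpha_T$. We have $\lambda_k\alpha_t\le2a$ for $t\ge k$, and $\lambda_k\alpha_t\ge2a$ for $t<k$. The final intercepts are therefore

$$b_0=I(\lambda_0)-\lambda_0,\qquad b_k=I(\lambda_k)\quad(k\ge1).\tag{6}$$

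**A fractional schedule.** For $\Lambda\ge\lambda_0$, let $\nu_\Lambda$ be the measure with density $1/(C\mu)$ on $\mu\in[\lambda_0,\Lambda]$, plus an atom of mass $4/C$ at $2\Lambda$. For $\lambda\in[\lambda_0,\Lambda]$, put $\vartheta=2a\lambda/\Lambda$. Lemma 4.1 gives

$$\int g\Big(\frac{2a\lambda}\mu\Big)_+d\nu_\Lambda(\mu)=\frac1C\Big(\int_\vartheta^{2a}g(\theta)\frac{d\theta}\theta+4g(\vartheta/2)\Big)\ge\frac{C-\gamma\vartheta+\gamma\vartheta}C=1.\tag{7}$$

For $0\le y<L(1)$, let $\Lambda(y)=\sup\{\lambda\ge\lambda_0:L(\lambda_0/\lambda)>y\}$. These numbers are bounded because $L$ vanishes near $0$. Define
$$\nu=\int_0^{L(1)}\nu_{\Lambda(y)}\,dy+2\lambda_0\nu_{\lambda_0}.$$
By Fubini's theorem, its mass satisfies
$$C|\nu|=\int_0^1L(r)\frac{dr}r+4L(1)+8\lambda_0\le V.$$
By (7), the integral $\int g(2a\lambda/\mu)_+\,d\nu(\mu)$ is at least $L(\lambda_0/\lambda)$ for every $\lambda\ge\lambda_0$. At $\lambda=\lambda_0$ it is also at least $2\lambda_0$.

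**Rounding.** Take $T=\lfloor|\nu|\rfloor$ and $\lambda_t=\inf\{\mu\ge\lambda_0:\nu([\lambda_0,\mu])\ge t\}$ for $t\in[T]$. Every interval $U$ contains at least $\nu(U)-1$ of these points, counted with multiplicity.

The function $\mu\mapsto g(2a\lambda/\mu)_+$ is bounded by $g(a)$, and its superlevel sets are intervals. Integrating over the levels gives
$$I(\lambda)\ge L(\lambda_0/\lambda)-g(a)\quad(\lambda\ge\lambda_0),\qquad I(\lambda_0)\ge2\lambda_0-g(a).$$

**Conclusion.** Note that $L(r)\le\lambda_0\max\{1,r\}$ for all $r\ge0$. Using (6), we check that $b_k+\lambda_kr\ge L(r)-g(a)$ for every $k$.

- If $k=0$, the left side is at least $\lambda_0(1+r)-g(a)$.
- If $k\ge1$ and $r\le\lambda_0/\lambda_k$, then $b_k\ge L(r)-g(a)$.
- If $k\ge1$ and $r>\lambda_0/\lambda_k$, then $b_k\ge0$ and $\lambda_kr\ge\lambda_0\max\{1,r\}$.

Thus $e^{L(r)}\le\kappa^{-1/2}\phi_T(r)$. The lemma follows from (5), since $\gamma^2T\le V$ and $V\ge12$. ∎

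## III. Proofs of Theorem 5.1 and Corollary 5.4

**From residuals to the loss.** Suppose that Lemma 5.3 is applied with a function $L$ for which, for some $D$,

$$L(r)\ge\ell(r)+D\ \text{ whenever }\omega(r)>\epsilon,\qquad e^D>5\kappa^{-3/2}V.\tag{8}$$

Write $\omega_i=\omega(|d_{Ti}|)$. The lemma gives
$$\sum_{i:\,\omega_i>\epsilon}\min\{m,\omega_i/\epsilon\}<m.$$
No term can equal $m$, so these $\omega_i$ sum to less than $m\epsilon$. The remaining $\omega_i$ sum to at most $m\epsilon$. Since $y_iz^*H_T(\mathbf x_i)=z^*(1-d_{Ti})$, we obtain $F(S,z^*H_T)\le F(z^*)+2\epsilon$.

**Proof of Theorem 5.1.** For a constant $K_0\ge1$, take
$$D'=K_0+\frac{\delta(J+\bar\ell)}{50s},\qquad D=\ln s+D',\qquad L=(\ell+D)1_{\omega>\epsilon},\qquad\lambda_0=\bar\ell+D.$$
These choices meet the conditions of Lemma 5.3, and
$$V\le J+sD'+12(\bar\ell+\ln s+D')\le J+12\bar\ell+25sD'\le(600/\delta+25)\,sD'.$$
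Since $e^D=se^{D'}$, condition (8) holds once $K_0$ is large enough in terms of $\delta$ and $\kappa$.

The middle bound also gives
$$V\le(1+\delta/2)J+13\bar\ell+25K_0s.$$
Finally, $25K_0s-(\delta/2)s\ln s$ is bounded above on $s\ge1$. Hence $V\le(1+\delta)J+K\bar\ell$. ∎

**Proof of Corollary 5.4.** Take $D=2\ln B+K_0$, $\lambda_0=B+D$ and
$$L(r)=\Big(D+B\,\frac{\max\{1,r\}}{\max\{1,\ln(1/r)\}}\Big)1_{r\ge e^{-B}}.$$
Then $V=B(D+1+\ln B)+12(B+D)\le KB\ln B$, and $e^D>5\kappa^{-3/2}V$ for $K_0$ large enough.

Suppose $J+\bar\ell\le B$. Then $s\le B$, so $\omega(r)>\epsilon$ implies $r\ge e^{-B}$. We also have $\ell(r)\le B\max\{1,r\}$. For $r<1$, monotonicity gives $\ell(r)\ln(1/r)\le J\le B$. Hence (8) holds. ∎

## IV. Proof of Theorem 5.5

**The weak learner.** On call $t$, draw independent signs $\zeta_{t1},\dots,\zeta_{tm}$ with mean $\gamma$, conditioned on
$$\sum_i|w_{ti}|\zeta_{ti}\ge\gamma\sum_i|w_{ti}|.$$
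Return $h_t$ such that $u_{ti}=y_ih_t(\mathbf x_i)=\operatorname{sign}(w_{ti})\zeta_{ti}$, where $\operatorname{sign}(0)=1$. Assumption 3.1 holds by construction.

By Lemma A, each conditioning event has probability at least $c_0$. So the probability of any set of transcripts is at most $c_0^{-T}$ times its probability without conditioning. For this comparison, we extend the booster arbitrarily to invalid answers.

The next lemma reduces the problem to one random walk. Its conclusion holds for all coefficients at once, which is why refitting does not help.

**Lemma D.** Let $p_0=14(7+\ln(1/c_0))T^2/m$. With probability greater than $1/2$, the following holds for every $H=\alpha_0+\sum_t\alpha_th_t$, every $B>0$ and every nondecreasing $f:[0,\infty)\to[0,B]$. Put
$$d_i=1-\frac{y_iH(\mathbf x_i)}{z^*},\qquad\beta_n=\Big|\frac{\alpha_{T+1-n}}{z^*}\Big|,\qquad M=\max\{W_0,\dots,W_{T-1},1+W_T\}.$$
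Then, with the expectation taken over the auxiliary signs $\xi_n$ only,
$$\mathbb Ef(M)\le\frac4m\sum_if(|d_i|)+p_0B.$$

*Proof.* For $\mathcal A\subseteq\{-1,1\}^T$, define a function $P_{\mathcal A}$ on strings of signs. On strings of length $T$ it is the indicator of $\mathcal A$. On a shorter string $v$,
$$P_{\mathcal A}(v)=\min_{\sigma=\pm1}\Big\{\frac{1+\gamma}2P_{\mathcal A}(v,\sigma)+\frac{1-\gamma}2P_{\mathcal A}(v,-\sigma)\Big\}.$$
Let $p(\mathcal A)$ be its value at the empty string.

*Concentration.* Fix a label. Let $n(\mathcal A)$ count the examples with that label whose string $(u_{1i},\dots,u_{Ti})$ belongs to $\mathcal A$.

Without conditioning, the $u_{ti}$ are independent over $i$ given the past, and each has mean $\pm\gamma$. Hence the product over these $m/2$ examples of $1-\frac12P_{\mathcal A}(u_{1i},\dots,u_{ti})$ is a supermartingale in $t$. It follows that $\mathbb E2^{-n(\mathcal A)}\le e^{-mp(\mathcal A)/4}$. Markov's inequality gives
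$$\mathbb P\big(n(\mathcal A)\le mp(\mathcal A)/4\big)\le e^{-mp(\mathcal A)/14}.$$

Affine halfspaces in $\mathbb R^T$ have VC dimension $T+1$. By Sauer's lemma, they cut out at most $(2^T+1)^{T+1}\le2^{4T^2}$ subsets of the cube. Take a union bound over both labels and over all unions $\mathcal A$ of two such subsets with $p(\mathcal A)\ge p_0$. With the conditioning restored, the failure probability is at most
$$c_0^{-T}\,2^{8T^2+1}e^{-mp_0/14}\le(2^9e^{-7})^{T^2}<1/2.$$
Outside this event, both labels and all unions $\mathcal A$ of two halfspaces satisfy

$$p(\mathcal A)\le4n(\mathcal A)/m+p_0.\tag{9}$$

*Comparison with the walk.* Given $H$, choose a label $y$ for which $x_0=1-y\alpha_0/z^*\ge1$. For a string $v$ of length $t$, put $x(v)=x_0-\sum_{k\le t}\alpha_kv_k/z^*$. Each example with label $y$ then has $d_i=x(u_{1i},\dots,u_{Ti})$.

Let $U\subseteq[0,\infty)$ be an unbounded interval, and let $\mathcal A=\{v\in\{-1,1\}^T:|x(v)|\in U\}$. This is a union of two halfspaces. For $x\ge0$, define
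$$\psi_n(x)=\mathbb P\big(\max\{W_0,\dots,W_{n-1},x+W_n\}\in U\big).$$
These functions are nondecreasing, and $\psi_0=1_U$. Conditioning on $\xi_n$ gives Lindley's recursion [8]:
$$\psi_n(x)=\frac{1-\gamma}2\psi_{n-1}(x+\beta_n)+\frac{1+\gamma}2\psi_{n-1}\big((x-\beta_n)_+\big).$$

Let $v$ have length $T-n$. One of its two extensions has $|x|$ equal to $|x(v)|+\beta_n$. The other has $|x|$ at least $(|x(v)|-\beta_n)_+$. The first gets weight at least $(1-\gamma)/2$ in the definition of $P_{\mathcal A}(v)$, for either $\sigma$. Induction on $n$ therefore gives $P_{\mathcal A}(v)\ge\psi_n(|x(v)|)$.

In particular, $p(\mathcal A)\ge\psi_T(1)=\mathbb P(M\in U)$. Apply (9) with $U=\{r:f(r)>c\}$, when this set is nonempty, and integrate over $c\in[0,B]$. ∎

**Finishing the proof.** If $s\le s_0$ for a constant $s_0=s_0(\delta,\bar\gamma)$, then $J\le K\bar\ell$ by (3), and there is nothing to prove. So we assume that $s$ is large. In particular, $r_\epsilon=e^{-s}$.

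Fix an outcome on which the booster succeeds and Lemma D holds. Success gives $\frac1m\sum_i\omega(|d_i|)\le c_0\epsilon/16$. Apply Lemma D to $f=\min\{\omega/\epsilon,m^{1-2\delta}\}$. If $K$ is large enough, the hypothesis $T\le m^\delta/K$ gives $p_0m^{1-2\delta}\le c_0/8$. Hence

$$\mathbb Ef(M)<c_0/2.\tag{10}$$

*Splitting the walk into blocks.* Let
$$\Delta=8/\delta,\qquad Q=\lfloor(s-2)/\Delta\rfloor,\qquad R_j=e^{j\Delta+1-s}\quad(0\le j\le Q).$$
Then $r_\epsilon<R_0\le R_Q\le1/e$. So $f(R_0)\ge1$, and (10) gives $\mathbb P(M\ge R_0)<c_0/2$. This has two consequences.

- By Lemma A, $M\ge1-\gamma\Sigma_T$ with probability at least $c_0$. Hence $\gamma\Sigma_T>1-R_0>R_Q$.
- If $\xi_n=1$, then $M\ge\beta_n-\Sigma_{n-1}$. This has probability $(1-\gamma)/2\ge c_0$. Hence $\beta_n<R_0+\Sigma_{n-1}$ for every $n$.

Let $n_j=\max\{n:\gamma\Sigma_n\le R_j\}$. The first consequence gives $n_j<T$. The second gives $R_j<\gamma\Sigma_{n_j+1}\le2\gamma\Sigma_{n_j}+R_0$. So, for $j\in[Q]$,
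$$\gamma(\Sigma_{n_j}-\Sigma_{n_{j-1}})\ge(R_j-R_0)/2-R_{j-1}\ge R_j/4.$$

Let $\mathcal E_j$ be the event that $W_n-W_{n_{j-1}}\ge2R_{j-1}$ for some $n\in(n_{j-1},n_j]$, and let $q_j=\mathbb P(\mathcal E_j)$. Apply Lemma C to this block with $r=2R_{j-1}$. Here $\ln(R/r)-5\ge\Delta-8=(1-\delta)\Delta$. Summing over the blocks,

$$CT\ge(1-\delta)^2\Delta\sum_{j=1}^Q\ln\frac1{q_j}-K_1s.\tag{11}$$

*Adding up the failures.* The events
$$\mathcal E_j'=\{W_{n_{j-1}}\ge-\gamma\Sigma_{n_{j-1}}\}\cap\mathcal E_j\cap\bigcap_{k>j}\mathcal E_k^c$$
are pairwise disjoint, and $M\ge R_{j-1}$ on $\mathcal E_j'$. The three parts of $\mathcal E_j'$ depend on disjoint sets of signs. By Lemma A,
$$\mathbb P(\mathcal E_j')\ge c_0\,q_j\prod_{k>j}(1-q_k).$$
Summing over $j$ gives $c_0\big(1-\prod_k(1-q_k)\big)\le\mathbb P(M\ge R_0)<c_0/2$. So the full product exceeds $1/2$, and $\mathbb P(\mathcal E_j')\ge c_0q_j/2$.

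Now (10) implies $\sum_jq_jf(R_{j-1})\le1$. We also have $\ln f\ge(1-2\delta)\ell$ on $[R_0,\infty)$. The inequality of arithmetic and geometric means then gives

$$\sum_j\ln\frac1{q_j}\ge Q\ln Q+(1-2\delta)\sum_j\ell(R_{j-1}).\tag{12}$$

The function $\ell$ is nondecreasing and vanishes below $R_0e^{-\Delta}$. Moreover, $\ln(1/R_{Q-1})\le2\Delta+1$. Hence
$$\Delta\sum_j\ell(R_{j-1})\ge\int_0^{R_{Q-1}}\ell(r)\frac{dr}r\ge\int_0^1\ell(r)\frac{dr}r-(2\Delta+1)\bar\ell.$$
For $s_0$ large enough, we have $\Delta Q\ln Q\ge(1-\delta)s\ln s$ and $K_1s\le\delta s\ln s$. Combining these bounds with (11) and (12) gives
$$CT\ge(1-5\delta)J-(2\Delta+1)\bar\ell.\qquad∎$$

## V. Proof of Corollary 5.6

We apply Theorem 5.1 with accuracy $\epsilon/2$, and Theorem 5.5 with accuracy $256\epsilon/\kappa$.

**(a)** For suitable constants $c,c'>0$, the function $cr^pe^{cr}$ is an upper modulus and $c'\min\{1,r^p\}$ is a lower modulus. Put $\Lambda=\ln(1/\epsilon)$. In both applications, $s=\Lambda/p+O(1)$, $\bar\ell=O(\Lambda)$, and
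$$\ell(e^{-v})=\min\{\mu\Lambda,(\Lambda-pv)_+\}+O(1)\qquad(0\le v\le s).$$
Integrating gives
$$J=\frac{\mu(2-\mu)}{2p}\Lambda^2+O(\Lambda\ln\Lambda).$$
The hypothesis on $m$ implies $\ln\Lambda=o(\mu\Lambda)$. So the error term and $\bar\ell$ are both $o(J)$.

**(b)** The indicator of $(r,\infty)$ is both an upper and a lower modulus at $z^*=1$. In both applications, $s=\ln(1/r)$ and
$$J=s\ln s+s\ln\min\{m,1/\epsilon\}+O(s),\qquad\bar\ell\le1+J/s=o(J).$$

In both parts, the upper bound gives $T^*=m^{o(1)}$. So for each fixed $\delta$, the condition $T^*\le m^\delta/K$ of Theorem 5.5 eventually holds. Letting $\delta\to0$ completes the proof. ∎
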